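# How Far Can the Validity Conditions for the Multivariate Matérn Covariance Be Relaxed? Sharp Orders in the Number of Components for Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The validity conditions of Emery, Porcu and White for the $p$-variate Matérn covariance require certain parameter matrices to be conditionally negative semidefinite. We determine how much can be gained by abandoning this requirement, when the scale and smoothness parameters stay in a fixed compact rectangle. The set of all such parameters that allow every collocated correlation to exceed a small fixed level in absolute value has volume radius of order $p^{-1/2}$, an order that their conditions already attain. For a common smoothness, and arbitrary scale parameters in an interval of length $\varepsilon\le1$, the largest sum of squared correlations per component that can always be achieved has exact order
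$$\min\Big\{p,\ \varepsilon^{-2}+\frac{\ln p}{\ln(2+\varepsilon^2\ln p)}\Big\}.$$
All but an exponentially small fraction of the scale matrices allow no larger order. For fixed $\varepsilon$, the best root mean square correlation is therefore typically of order $\sqrt{\ln p/(p\ln\ln p)}$. The lower bound uses a new validity condition that applies to any scale matrix.

## 1. Introduction

### 1.1 Motivation and Context

Geochemical surveys record tens of variables at each site, and a joint spatial model is useful only if it can reproduce the correlations between them. The multivariate Matérn model of Gneiting et al. (2010) gives every pair of variables a scale parameter, a smoothness parameter and a collocated correlation. It has recently been fitted to 36 variables (Cuevas-Pacheco et al., 2026).

Positive semidefiniteness ties these parameters together. In practice it is enforced through sufficient conditions, which may exclude the values that the data suggest. One would like to know how much of this rigidity comes from the conditions and how much belongs to the model.

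### 1.2 Reach and Limits of Validity Conditions: State of the Art

Gneiting et al. (2010) characterized validity for two components, and Bevilacqua et al. (2015) examined the resulting bounds on the correlation. For any number $p$ of components, sufficient conditions were given by Gneiting et al. (2010), Du et al. (2012), Apanasovich et al. (2012) and Emery et al. (2021). The last of these papers obtains much larger correlations than its predecessors in several examples. Its conditions all rest on conditionally negative semidefinite matrices, as do related conditions for compactly supported kernels (Emery and Alegría, 2021).

Fahmy and Guinness (2022) compared these parameterizations numerically with an unconstrained one for small $p$. Yarger et al. (2023) avoid the constraints by changing the form of the cross-covariances. To our knowledge, no earlier work determines the order, as $p$ grows, of what the entire validity region offers beyond the known conditions.

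### 1.3 Our Contribution

We prove upper bounds that hold for every valid model with parameters in a fixed compact rectangle, and hence limit any future sufficient condition. We match them with lower bounds. Table 1 summarizes the results.

| Quantity | Setting | Attainable | Upper limit for valid models |
|---|---|---|---|
| Volume radius of the parameters that allow all correlations to be at least $\tau$ in absolute value | Full model, small fixed $\tau$ | $c/\sqrt p$, by the conditions of Emery et al. | $C/(\tau\sqrt p)$ (Theorem 1) |
| Sum of squared correlations per component | Common smoothness, scales in an interval of length $\varepsilon\le 1$ | $cL(p,\varepsilon)$ for every scale matrix (Theorem 4) | $CL(p,\varepsilon)$ for all but a fraction $e^{-p}$ of them (Theorem 2) |

*Table 1. Summary of the results. The function $L$ is defined in (3).*

The upper bounds show that a valid model with substantial correlations has a short description, which most parameter values lack. The description uses the strong concavity of the log-determinant with respect to individual entries, an idea from online learning due to Christiano (2014). It is followed by a counting argument of Occam type (Blumer et al., 1987). Related results on correlation matrices concern their volume (Joe, 2006) and their compression (Alon and Klartag, 2017).

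The lower bound rests on a Ramsey-type lemma, in the spirit of Bourgain et al. (1986). We prove it by dependent random choice (see Fox and Sudakov, 2011).

Section 2 fixes the notation and Section 3 states the results. Section 4 compares them with the conditions of Emery et al. (2021), and Section 5 concludes. All proofs of the theorems are in Appendices A to C.

## 2. Background

### 2.1 The Multivariate Matérn Model

Products, powers and functions of matrices are entrywise, unless stated otherwise. We write $\mathbf I$ for the identity matrix and $\mathbf 1$ for the all-ones matrix. The $p$-variate Matérn model in $\mathbb R^d$ has entries
$$\sigma_{ij}\,\frac{2^{1-\nu_{ij}}}{\Gamma(\nu_{ij})}\,(\alpha_{ij}\|\boldsymbol h\|)^{\nu_{ij}}\,\mathcal K_{\nu_{ij}}(\alpha_{ij}\|\boldsymbol h\|),\qquad \boldsymbol h\in\mathbb R^d .$$
Here $\mathcal K_\nu$ is the modified Bessel function of the second kind. The matrices $\boldsymbol\alpha,\boldsymbol\nu,\boldsymbol\sigma$ are real and symmetric, and the first two have positive entries. As a function of the squared frequency $u\ge0$, the Matérn spectral density is
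$$f(u;\alpha,\nu)=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)\,\pi^{d/2}\,\alpha^{d}}\Big(1+\frac u{\alpha^2}\Big)^{-\nu-d/2}.\tag{1}$$
By Cramér's theorem, the model $(\boldsymbol\alpha,\boldsymbol\nu,\boldsymbol\sigma)$ is valid if and only if $\boldsymbol\sigma f(u;\boldsymbol\alpha,\boldsymbol\nu)$ is positive semidefinite for all $u\ge0$. Replacing $\sigma_{ij}$ by the collocated correlation $\rho_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$ does not affect validity.

### 2.2 Conditionally Negative Semidefinite Matrices

A symmetric matrix is conditionally negative semidefinite if its quadratic form is nonpositive on vectors with zero sum. We use the case $\beta=1$ of Theorem 3B of Emery et al. (2021):

> The model is valid if $\boldsymbol\nu$ and $\boldsymbol\alpha^2-\boldsymbol\nu$ are conditionally negative semidefinite and $\boldsymbol\sigma\,\boldsymbol\alpha^{2\boldsymbol\nu}e^{-\boldsymbol\nu}/\Gamma(\boldsymbol\nu)$ is positive semidefinite.

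We also use Schur's theorem, by which entrywise products and exponentials of positive semidefinite matrices are positive semidefinite.

### 2.3 Two Measures of Flexibility

Fix $d\ge1$ and a rectangle $Q=[a,b]\times[\nu_-,\nu_+]$ with $0<a<b$ and $0<\nu_-<\nu_+$. A *$Q$-model* is a model $(\boldsymbol\alpha,\boldsymbol\nu,\boldsymbol\rho)$ with $\rho_{ii}=1$ and $(\alpha_{ij},\nu_{ij})\in Q$ for all $i,j$. Some such restriction is needed, since unbounded ratios of scale parameters force small correlations even for $p=2$. Throughout, $p\ge2$, and $c,C$ denote positive constants that depend only on $d$ and $Q$ and may change from line to line.

The pair $(\boldsymbol\alpha,\boldsymbol\nu)$ has $p(p+1)$ free entries. The *volume radius* of a set $\mathcal V$ of such pairs is the side of a cube with the same volume:
$$\operatorname{vrad}(\mathcal V)=\operatorname{vol}(\mathcal V)^{1/(p(p+1))}.$$

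The strength of the cross-dependence is measured by
$$D(\boldsymbol\rho)=\frac1p\sum_{i,j=1}^p\rho_{ij}^2 .\tag{2}$$
For a valid model, $1\le D\le p$, and $\sqrt{D/p}$ is the root mean square of the entries of $\boldsymbol\rho$. Uncorrelated groups of $k$ perfectly correlated variables give $D=k$. Finally, for $0<\varepsilon\le1$, let
$$L(p,\varepsilon)=\min\Big\{p,\ \varepsilon^{-2}+\frac{\ln p}{\ln(2+\varepsilon^2\ln p)}\Big\}.\tag{3}$$

## 3. Sharp Limits on Validity Conditions for the Multivariate Matérn Model

For $0<\tau\le1$, let $\mathcal V_p(\tau)$ be the set of pairs $(\boldsymbol\alpha,\boldsymbol\nu)$ for which some valid $Q$-model has $|\rho_{ij}|\ge\tau$ for all $i,j$. This set is compact. Let $\mathcal S_p$ be the set of pairs with entries in $Q$ such that $\boldsymbol\nu$ and $\boldsymbol\alpha^2-\boldsymbol\nu$ are conditionally negative semidefinite.

**Theorem 1 (size of the parameter region, full model).** For every $\tau\in(0,1]$,
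$$\operatorname{vrad}\mathcal V_p(\tau)\le\frac{C}{\tau\sqrt p}.$$
Moreover, $\operatorname{vrad}\mathcal S_p\ge c/\sqrt p$, and $\mathcal S_p\subset\mathcal V_p(\tau_0)$ for some $\tau_0>0$ that depends only on $d$ and $Q$.

The next theorem assumes nothing about the signs, sizes or sparsity of the correlations.

**Theorem 2 (upper bound for unstructured parameters, full model).** Let $0<\varepsilon\le1$, and let $\xi_{ij}$, $i<j$, be independent random variables with densities bounded by $1/\varepsilon$. With probability at least $1-e^{-p}$, every valid $Q$-model with $\alpha_{ij}=\xi_{ij}$ for all $i<j$ satisfies
$$D(\boldsymbol\rho)\le C\,L(p,\varepsilon).$$
The same statement holds with $\nu_{ij}=\xi_{ij}$ in place of $\alpha_{ij}=\xi_{ij}$.

The remaining parameters may be chosen after the $\xi_{ij}$ are observed. In particular, adjusting the smoothness parameters within $Q$ cannot compensate for unstructured scale parameters.

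We now turn to sufficient conditions. For a symmetric matrix $\boldsymbol Y$, let $\boldsymbol Y^\circ$ be obtained by subtracting the row and column means and adding the grand mean. Let $[\boldsymbol Y]_+$ be obtained by setting the negative eigenvalues of $\boldsymbol Y$ to zero.

**Theorem 3 (validity for an arbitrary scale matrix, full model).** Let $(\boldsymbol\alpha_0,\boldsymbol\nu,\boldsymbol\sigma_0)$ be valid in $\mathbb R^d$, and let $\boldsymbol\alpha$ be any symmetric matrix with positive entries. Put
$$\boldsymbol\Delta(u)=\Big(\boldsymbol\nu+\frac d2\Big)\Big(\frac1{\boldsymbol\alpha^2+u}-\frac1{\boldsymbol\alpha_0^2+u}\Big),\qquad \boldsymbol H=\int_0^\infty[\boldsymbol\Delta(u)^\circ]_+\,\mathrm du .$$
Then $(\boldsymbol\alpha,\boldsymbol\nu,\boldsymbol\sigma)$ is valid in $\mathbb R^d$ whenever
$$\boldsymbol\sigma=\boldsymbol R\,\boldsymbol\sigma_0\,(\boldsymbol\alpha/\boldsymbol\alpha_0)^d\exp(\boldsymbol H)$$
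with $\boldsymbol R$ positive semidefinite. If the scale and smoothness parameters of both models lie in $Q$, then
$$\max_{i,j}|H_{ij}|\le\frac{2\nu_++d}{a^2}\,\max_i\Big(\sum_j(\alpha_{ij}^2-\alpha_{0,ij}^2)^2\Big)^{1/2}.\tag{4}$$

**Theorem 4 (lower bound for every scale matrix, parsimonious model).** Let $\boldsymbol\nu=\nu\mathbf 1$ with $\nu\in[\nu_-,\nu_+]$, and let $J\subset[a,b]$ be a closed interval of length $\varepsilon\in(0,1]$. For every symmetric $\boldsymbol\alpha$ with entries in $J$, there is a valid $Q$-model $(\boldsymbol\alpha,\boldsymbol\nu,\boldsymbol\rho)$ with nonnegative correlations and
$$D(\boldsymbol\rho)\ge c\,L(p,\varepsilon).$$

Applying Theorem 2 to uniform variables on $J$ gives the exact order.

**Corollary 1.** In the setting of Theorem 4, let $D^*(\boldsymbol\alpha)$ be the maximum of $D(\boldsymbol\rho)$ over all valid $Q$-models $(\boldsymbol\alpha,\nu\mathbf 1,\boldsymbol\rho)$. Then
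$$c\,L(p,\varepsilon)\le D^*(\boldsymbol\alpha)\le C\,L(p,\varepsilon).$$
The first inequality holds for every symmetric $\boldsymbol\alpha$ with entries in $J$, and the second for all but a fraction $e^{-p}$ of them. For fixed $J$ and $p\to\infty$, both the smallest and the typical value of $D^*$ have order $\ln p/\ln\ln p$.

## 4. Comparison with the Sufficient Conditions in Emery et al. (2021)

### 4.1 General Statements

Consider any sufficient condition that allows all correlations to be at least $\tau_0$ in absolute value. By Theorem 1, the parameters that it covers in $Q$ have at most a constant times the volume radius of $\mathcal S_p$. In this sense, Theorem 3B of Emery et al. can be improved by no more than a constant factor per parameter. The volumes themselves may still differ by a factor exponential in $p^2$.

For a common smoothness, their Example 3 gives $D^*(\boldsymbol\alpha)\ge(a/b)^{4\nu}p$ when $\boldsymbol\alpha^2$ is conditionally negative semidefinite, by taking $\boldsymbol\sigma=\boldsymbol\alpha^{-2\nu}$. Corollary 1 shows that removing this hypothesis lowers the best possible guarantee from order $p$ to order $\ln p/\ln\ln p$. This remains true if all scale parameters agree to within one percent.

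Theorem 3 extends their Example 1 to all scale matrices. Take $\boldsymbol\nu$ and $\boldsymbol\alpha_0$ constant and $\boldsymbol\sigma_0=\mathbf 1$. The condition then says that $\boldsymbol\sigma\boldsymbol\alpha^{-d}\exp(-\boldsymbol H)$ is positive semidefinite. If $\boldsymbol\alpha^{-2}$ is conditionally negative semidefinite, so is $\boldsymbol\Delta(u)$, because $x\mapsto x/(1+ux)$ is a Bernstein function. In that case $\boldsymbol H=\mathbf 0$, and their condition is recovered.

### 4.2 First Example: Errors in the Scale Parameters

Start from any $(\boldsymbol\alpha_0,\boldsymbol\nu)\in\mathcal S_p$, and let $\boldsymbol\alpha$ have entries in $[a,b]$ with $|\alpha_{ij}-\alpha_{0,ij}|\le\varepsilon\le1$. Form as many disjoint groups of $k=\lfloor\min(p,\varepsilon^{-2})\rfloor$ variables as possible. They cover at least half of the variables.

Within a group, the right-hand side of (4) is at most $C\varepsilon\sqrt k\le C$. Theorem 3 therefore gives a valid model on the group with all correlations at least $c$ in absolute value. Setting the other cross-correlations to zero yields
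$$D(\boldsymbol\rho)\ge c\min(p,\varepsilon^{-2}).$$

Suppose now that the off-diagonal errors are independent and uniform on intervals of length $\varepsilon\le(\ln p)^{-1/2}$. By Theorem 2, this order is optimal with probability at least $1-e^{-p}$. The best root mean square correlation is then of order $\min\{1,1/(\varepsilon\sqrt p)\}$. Thus the conditions of Emery et al. tolerate independent errors of size $p^{-1/2}$, and of no larger order, before the correlations vanish.

### 4.3 Second Example: Fifty Variables

The effect can be seen at moderate $p$ by a direct computation. Let $\boldsymbol S$ be a symmetric conference matrix of order $p$. It has zero diagonal, other entries $\pm1$, and eigenvalues $\pm\sqrt{p-1}$. Paley's construction provides one for $p=50$. Take $d=2$, $\boldsymbol\nu=\mathbf 1$ and $\alpha_{ij}^2=2^{S_{ij}}$. By (1), each pair of variables on its own allows any $|\rho_{ij}|\le1/2$.

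In a valid $p$-variate model, the limits $u\to\infty$ and $u\to0$ show that $\boldsymbol\rho\boldsymbol\alpha^2$ and $\boldsymbol\rho\boldsymbol\alpha^{-2}$ are correlation matrices. So are their entrywise squares. Every correlation matrix $\boldsymbol Y$ satisfies $|\sum_{i,j}S_{ij}Y_{ij}|\le p\sqrt{p-1}$. Hence
$$\frac{15}4\sum_{i\ne j}\rho_{ij}^2=\sum_{i,j}S_{ij}\,\rho_{ij}^2\,(\alpha_{ij}^4-\alpha_{ij}^{-4})\le2p\sqrt{p-1}.$$
For $p=50$, the root mean square of the off-diagonal correlations is below $0.28$ in every valid model.

## 5. Conclusions

For bounded parameters and many components, much of the rigidity of the known conditions belongs to the Matérn model itself. Conditional negative semidefiniteness already gives the optimal order of volume radius among parameters that keep all correlations away from zero. Without structure in the scale matrix, and with a common smoothness, the attainable dependence has the exact order (3). The upper bounds use the Matérn form only through Lemma 1, so they extend to any covariance family with the property stated there.

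The constants have not been optimized and are large, so the term $\ln p/\ln\ln p$ is an asymptotic statement. Independent errors are also an idealization of parameters fitted pair by pair. The leading constant in Corollary 1 remains open, as does an analogue of Theorem 4 for general smoothness matrices.

## Appendix A. Technical Lemmas with Their Proofs

In this appendix, $|\cdot|$ denotes the largest absolute entry of a vector or matrix.

**Lemma 1.** There are a map $v=(v_0,v_1,v_2,v_3):Q\to(0,1]^4$ with $v_0\equiv1$ and a constant $K\ge1$, both depending only on $d$ and $Q$, such that:

1. For every valid $Q$-model, the four matrices $\boldsymbol\rho\,v_h(\boldsymbol\alpha,\boldsymbol\nu)$ are positive semidefinite.
2. For all $\theta,\theta'\in Q$ and all real $\rho,\rho'$, one has $|\rho|\,|\theta-\theta'|\le K\,|\rho\,v(\theta)-\rho'v(\theta')|$.

*Proof.* For $h=1,2,3$, let $v_h(\alpha,\nu)=c_0f(h-1;\alpha,\nu)$, with $c_0>0$ small enough that $v_h\le1$ on $Q$. Assertion 1 follows from Section 2.1 and from the fact that $\boldsymbol\rho$ is a correlation matrix.

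Put $x=\alpha^{-2}$ and $\lambda=\nu+d/2$. Then
$$\ln(v_1/v_2)=\lambda\ln(1+x),\qquad \ln(v_1/v_3)=\lambda\ln(1+2x).$$
On $v(Q)$, both quantities are Lipschitz functions of $v$ and are bounded away from zero. Their ratio is $\ln(1+2x)/\ln(1+x)$. Its derivative in $x$ has the sign of $2g(x)-g(2x)$, where $g(x)=(1+x)\ln(1+x)$. This is negative, because $g$ is strictly convex and $g(0)=0$.

By compactness, $x$ is a Lipschitz function of $v$, and then so is $\lambda$. Thus $|\theta-\theta'|\le C|v(\theta)-v(\theta')|$. Finally, since $v_0\equiv1$ and $|v|\le1$,
$$|\rho|\,|v(\theta)-v(\theta')|\le|\rho v(\theta)-\rho'v(\theta')|+|\rho-\rho'|\le2\,|\rho v(\theta)-\rho'v(\theta')|.\qquad\square$$

Let $\mathcal C$ be the set of positive semidefinite matrices of order $4p$ whose diagonal entries are at most $1$. For a nonempty compact convex set $S\subset\mathcal C$, let $\boldsymbol X(S)$ be the unique maximizer on $S$ of the strictly concave function $\Phi(\boldsymbol X)=\ln\det(\mathbf I+\boldsymbol X)$. The next lemma is a form of the estimate of Christiano (2014).

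**Lemma 2.** If $\mathcal C=S_0\supset S_1\supset\cdots$ are nonempty, compact and convex, then
$$\sum_t|\boldsymbol X(S_{t+1})-\boldsymbol X(S_t)|^2\le24p.$$

*Proof.* In this proof, products and powers are the ordinary matrix operations. The second derivative of $\Phi$ at $\boldsymbol X\in\mathcal C$ in a symmetric direction $\boldsymbol Z$ is $-\|\boldsymbol Y\|_F^2$, where
$$\boldsymbol Y=(\mathbf I+\boldsymbol X)^{-1/2}\boldsymbol Z(\mathbf I+\boldsymbol X)^{-1/2}$$
and $\|\cdot\|_F$ is the Frobenius norm. The columns of $(\mathbf I+\boldsymbol X)^{1/2}$ have squared Euclidean norm at most $2$, so $|\boldsymbol Z|\le2\|\boldsymbol Y\|_F$.

Take $\boldsymbol Z=\boldsymbol X(S_{t+1})-\boldsymbol X(S_t)$. By optimality, the first derivative of $\Phi$ at $\boldsymbol X(S_t)$ in this direction is nonpositive. Taylor's formula gives
$$\Phi(\boldsymbol X(S_{t+1}))\le\Phi(\boldsymbol X(S_t))-|\boldsymbol Z|^2/8 .$$
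On $\mathcal C$ we have $\Phi\ge0$ and, by Hadamard's inequality, $\Phi\le4p\ln2$. Summing over $t$ gives the bound $32p\ln2\le24p$. $\square$

**Corrections.** Given a valid $Q$-model, let $\boldsymbol A\in\mathcal C$ be block diagonal with the four blocks of Lemma 1. For a pair $e=(i,j)$ and $\boldsymbol X\in\mathcal C$, let $\boldsymbol X[e]\in\mathbb R^4$ collect the $(i,j)$ entries of the four diagonal blocks, and let $X_0[e]$ be the first of them. Then
$$\boldsymbol A[e]=\rho_e\,v(\theta_e),\qquad\theta_e=(\alpha_e,\nu_e).$$

We approximate $\boldsymbol A$ by a current estimate $\boldsymbol X=\boldsymbol X(S)$, starting from $S=\mathcal C$. Suppose that some entry of $\boldsymbol A$ exceeds that of $\boldsymbol X$ by at least $\eta>0$. A *correction of size $\eta$* replaces $S$ by its subset on which this entry exceeds its current estimate by at least $\eta$. Downward corrections are defined in the same way. The matrix $\boldsymbol A$ always remains in $S$. Three facts will be used.

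* **(F1)** The squared sizes of all corrections sum to at most $24p$. This follows from Lemma 2.
* **(F2)** The positions, signs and sizes of the corrections determine all the successive estimates, without knowledge of the model.
* **(F3)** If $|\boldsymbol A[e]-\boldsymbol X[e]|\le\eta$ and $|\rho_e|\ge\tau$, then $\theta_e$ lies in a square of side $2K\eta/\tau$ that depends only on $\boldsymbol X[e]$, $\eta$ and $\tau$. This follows by applying Lemma 1 to any two candidates for $(\rho_e,\theta_e)$.

## Appendix B. A Ramsey-Type Lemma for Bounded Symmetric Matrices

Let $\boldsymbol x$ be a symmetric matrix with entries in $[0,1]$. Fix integers $r\ge2$ and $n\ge0$, and put $k=2^n$. The classical multicolour Ramsey bound requires order $r^{rk}$ to find $k$ indices whose off-diagonal entries agree to within $1/r$. That is too costly here, so we look for a weaker structure.

For $0\le j\le n$, partition $[0,1]$ into dyadic intervals of length $w_j=2^{-\lfloor j/3\rfloor}$, half-open except for the last one. These are the *cells of depth $j$*. Cells of different depths are regarded as distinct. The *children* of a cell of depth $j<n$ are the cells of depth $j+1$ that it contains. Note that $\sum_jw_j\le6$.

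A *tree of type $I$*, for a cell $I$, is a set of indices defined recursively.

* If $I$ has depth $n$, it is a single index.
* Otherwise it is a disjoint union $B'\cup B''$ of two trees whose types are children of $I$, possibly the same child. For each $i\in B'$, the numbers $x_{ii'}$ with $i'\in B''$ must lie in $I$ and differ from one another by at most $1/r$.

A tree whose type has depth $j$ has $k2^{-j}$ elements. It is called *full* if $j=0$.

**Lemma 3.** With $C_1=15000$, every set of at least $r^{C_1k}$ indices contains a full tree.

*Proof.* Put $\Lambda=150\,k\ln r$ and $\beta_j=\Lambda(j+1)2^{-j/2}$. Set $\varphi(I)=0$ for cells of depth $n$. For a cell of depth $j<n$, set
$$\varphi(I)=\beta_j+\sum_{I'\text{ child of }I}\varphi(I').$$
For a partition $\mathcal P$ of $[0,1]$ into cells, possibly of different depths, let $\varphi(\mathcal P)=\sum_{I\in\mathcal P}\varphi(I)$. There are at most $2^{j/3}$ cells of depth $j$, so
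$$\varphi(\mathcal P)\le\Lambda\sum_{j\ge0}(j+1)2^{-j/6}\le100\Lambda .$$
It therefore suffices to prove the following claim, and to apply it to the partition formed by the cell of depth $0$.

*Claim. Every index set $V$ with $|V|\ge e^{\varphi(\mathcal P)}$ contains a tree whose type belongs to $\mathcal P$.*

We use induction on $\varphi(\mathcal P)$, which takes finitely many values. If $\mathcal P$ contains a cell of depth $n$, any single index will do. Otherwise we may assume that $N=|V|=\lceil e^{\varphi(\mathcal P)}\rceil$, so that $\ln N\le101\Lambda$.

The lengths of the cells of $\mathcal P$ sum to one. Hence some $I\in\mathcal P$, of depth $j<n$, contains $x_{ii'}$ for at least $w_jN^2$ ordered pairs $(i,i')\in V^2$. Call $i$ and $i'$ *neighbours* when $x_{ii'}\in I$, allowing $i=i'$.

Let $\mathcal P'$ be obtained from $\mathcal P$ by replacing $I$ with its children, and put $N'=Ne^{-\beta_j}$. Then $N'\ge e^{\varphi(\mathcal P')}\ge1$. By induction, every subset of $V$ with at least $N'$ elements contains a tree with type in $\mathcal P'$. If such a type belongs to $\mathcal P$, we are done. We may therefore assume:

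$(*)$ Every subset of $V$ with at least $N'$ elements contains a tree whose type is a child of $I$.

Such a tree has $s=k2^{-j-1}$ elements.

*The first half.* Draw $t=\lceil102\,k2^{-j/2}\rceil$ indices from $V$, independently and uniformly. Let $U_0$ be the set of their common neighbours. By Jensen's inequality, $\mathbb E|U_0|\ge Nw_j^t$. Also,
$$t\ln(1/w_j)+\ln2\le t(j+1)\le103\,k2^{-j/2}(j+1)\le\beta_j ,$$
so $\mathbb E|U_0|\ge2N'$.

Call an $s$-element subset of $V$ *poor* if it has fewer than $M=Ne^{-\beta_j/2}$ common neighbours. The expected number of poor subsets of $U_0$ is at most $N^se^{-t\beta_j/2}$. This is at most $1$, since $t\beta_j/2\ge102\,s\Lambda\ge s\ln N$. Delete one index from each poor subset of $U_0$. For some outcome, this leaves a set $U$ with no poor subset and with $|U|\ge2N'-1\ge N'$. By $(*)$, $U$ contains a tree $B'$ whose type is a child of $I$. This tree has at least $M$ common neighbours in $V$.

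*The second half.* Split $[0,1]$ into $r$ intervals of equal length. Classify the common neighbours $i'\notin B'$ according to the intervals that contain $x_{ii'}$, $i\in B'$. There are at most $r^s$ classes. Since $\beta_j/2\ge2s\ln r$,
$$M=N'e^{\beta_j/2}\ge N'r^{2s}\ge N'r^s+s .$$
Some class thus has at least $N'$ elements. By $(*)$, it contains a tree $B''$ whose type is a child of $I$. Then $B'\cup B''$ is a tree of type $I$. $\square$

**Lemma 4.** On a full tree there are a symmetric matrix $\boldsymbol x_0$ with entries in $[0,1]$ and a positive semidefinite matrix $\boldsymbol G$ with entries in $[0,12]$ such that:

1. $|x_{ii'}-x_{0,ii'}|\le1/r$ for $i\ne i'$.
2. $\boldsymbol G+\psi(\boldsymbol x_0)-\psi(0)\mathbf 1$ is positive semidefinite for every $\psi\in C^1[0,1]$ with $|\psi'|\le1$.

*Proof.* Call *nodes* the trees that occur in the recursive decomposition. For a node $B$, let $I_B$ be its type, $l_B$ the left endpoint of $I_B$, $\chi_B$ its indicator vector, and $B^\uparrow$ its parent node.

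For a leaf $\{i\}$, put $x_{0,ii}=l_{\{i\}}$. For a node $B=B'\cup B''$ and $i\in B'$, put $m_{B,i}=\min_{i'\in B''}x_{ii'}\in I_B$, and set $x_{0,ii'}=x_{0,i'i}=m_{B,i}$ for all $i'\in B''$. Assertion 1 follows from the definition of a tree.

Let $g_{B,z}$ be the indicator vector of $\{i\in B':m_{B,i}>z\}$. Then
$$\psi(\boldsymbol x_0)-\psi(0)\mathbf 1=\sum_{B\ne\text{root}}\big(\psi(l_B)-\psi(l_{B^\uparrow})\big)\chi_B\chi_B^\top+\sum_{B\text{ not a leaf}}\int_{I_B}\psi'(z)\big(g_{B,z}\chi_{B''}^\top+\chi_{B''}g_{B,z}^\top\big)\,\mathrm dz .$$
To check this at a given entry, let $B$ be the smallest node that contains both indices. The first sum telescopes to $\psi(l_B)-\psi(0)$. Off the diagonal, the second sum contributes $\psi(m_{B,i})-\psi(l_B)$, where $i$ is the index in $B'$. On the diagonal it vanishes.

Define
$$\boldsymbol G=\sum_{B\ne\text{root}}|I_{B^\uparrow}|\,\chi_B\chi_B^\top+\sum_{B\text{ not a leaf}}\int_{I_B}\big(g_{B,z}g_{B,z}^\top+\chi_{B''}\chi_{B''}^\top\big)\,\mathrm dz ,$$
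where $|I|$ is the length of $I$. This matrix is positive semidefinite, its entries are nonnegative, and its diagonal entries are at most $2\sum_jw_j\le12$.

Assertion 2 now holds term by term. Indeed, $|\psi(l_B)-\psi(l_{B^\uparrow})|\le|I_{B^\uparrow}|$, and $gg^\top+\chi\chi^\top+q(g\chi^\top+\chi g^\top)$ is positive semidefinite whenever $|q|\le1$. $\square$

## Appendix C. Proofs

### Proof of Theorem 1

*Upper bound.* Let $N=p(p+1)/2$, and take a valid $Q$-model with all $|\rho_{ij}|\ge\tau$. Visit the $N$ pairs $e=(i,j)$, $i\le j$, in a fixed order. At pair $e$, let $m_e$ be the least nonnegative integer such that the current estimate satisfies
$$|\boldsymbol A[e]-\boldsymbol X[e]|\le2^{m_e}/\sqrt p .$$
If $m_e\ge1$, make a correction of size $2^{m_e-1}/\sqrt p$ at one of the four entries. Record $m_e$ and, if there is a correction, its block and sign.

By (F1), $\sum_e4^{m_e}\le N+96p^2\le193N$. The inequality of arithmetic and geometric means gives $\prod_e4^{m_e}\le193^N$, and hence $\sum_em_e\le4N$. The number of possible records is therefore at most $\binom{5N}{N}8^N\le256^N$.

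By (F2) and (F3), each record confines $(\boldsymbol\alpha,\boldsymbol\nu)$ to a product of squares with volume
$$\prod_e\frac{4K^2\,4^{m_e}}{\tau^2p}\le\Big(\frac{772K^2}{\tau^2p}\Big)^N .$$
Summing over the records and taking the $2N$-th root proves the bound.

*Lower bound.* On $\mathcal S_p$, the result quoted in Section 2.2 shows that $\boldsymbol\sigma=\Gamma(\boldsymbol\nu)e^{\boldsymbol\nu}\boldsymbol\alpha^{-2\boldsymbol\nu}$ gives a valid model. Its entries lie between two positive constants, so $\mathcal S_p\subset\mathcal V_p(\tau_0)$.

The map $(\alpha,\nu)\mapsto(\alpha^2-\nu,\nu)$ is injective on $Q$ and has Jacobian at most $2b$. Its image contains a square $[y_1,y_1+3\eta]\times[y_2,y_2+3\eta]$ with $\eta>0$. Let $\boldsymbol E$ be symmetric with operator norm at most $\eta$. For $h=1,2$, the matrix
$$(y_h+2\eta)\mathbf 1-\eta\mathbf I+\boldsymbol E$$
is conditionally negative semidefinite and has entries in $[y_h,y_h+3\eta]$.

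A symmetric matrix with independent uniform entries in $[-1,1]$ on and above the diagonal has operator norm at most $C\sqrt p$ with probability at least $1/2$ (Vershynin, 2018, Corollary 4.4.8). The admissible matrices $\boldsymbol E$ therefore have volume at least $(c/\sqrt p)^N$. Choosing one for $\boldsymbol\alpha^2-\boldsymbol\nu$ and another for $\boldsymbol\nu$ gives $\operatorname{vol}\mathcal S_p\ge(c/\sqrt p)^{2N}$. $\square$

### Proof of Theorem 2

The argument is the same for scale and smoothness parameters. Here $e$ ranges over the pairs $i<j$. Put
$$y=\varepsilon^2\ln p,\qquad\gamma=16+\tfrac14\log_2(2+y),\qquad\delta=\frac{\varepsilon\,2^{-\gamma}}{4K},\qquad s_l=2^{-l}.$$

*Step 1: describing a model.* Given a valid $Q$-model, run the following rounds for $l=1,2,\ldots$ The set $S$ is carried over from each round to the next.

* **(a)** While some pair has $|X_0[e]-\rho_e|\ge s_l/2$, make a correction of size $s_l/2$ at that entry. Let $T_l$ be the number of these corrections, which is finite by (F1).
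* **(b)** Let $E_l$ be the set of pairs outside $E_1\cup\dots\cup E_{l-1}$ that now satisfy $|X_0[e]|\ge s_l$.
* **(c)** Visit the pairs of $E_l$ in a fixed order. Call $e$ a *hit* if $|\boldsymbol X[e]-\boldsymbol A[e]|<\delta s_l$ at the time of its visit. Otherwise make a correction of size $\delta s_l$ at one of its four entries. Let $h_l$ be the number of hits.

A pair outside $E_1\cup\dots\cup E_l$ has $|\rho_e|<3s_l/2$. Hence every pair with $\rho_e\ne0$ belongs to some $E_l$, and
$$s_l/2\le|\rho_e|\le3s_l\qquad(e\in E_l).$$
With $W=\sum_ls_l^2|E_l|$, it follows that
$$D(\boldsymbol\rho)\le1+18W/p.\tag{5}$$
Fact (F1) applies to all the rounds together, and gives
$$\sum_ls_l^2T_l\le96p,\qquad\sum_ls_l^2h_l\ge W-24p/\delta^2 .\tag{6}$$

*Step 2: counting descriptions.* Encode each correction in (a) by the bit 1, followed by $\lceil2\log_2p\rceil$ bits for its pair and sign. Mark the end of (a) by the bit 0. Each visit in (c) has nine possible outcomes and is encoded by four bits. Round $l$ then takes at most
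$$n_l=1+4T_l\log_2p+4|E_l|$$
bits. By (F2), a reader of these bits can reconstruct every estimate and every set $E_l$, and so knows where each round ends.

Let $\mathcal R_l$ be the set of encodings of the first $l$ rounds that arise from valid $Q$-models. This set is deterministic and prefix-free. Kraft's inequality gives
$$\sum_{\mathcal R_l}2^{-(n_1+\dots+n_l)}\le1 .$$

By (F3), an encoding assigns to each hit $e$ an interval of length $4K\delta=\varepsilon2^{-\gamma}$ that contains the parameter under consideration, $\alpha_e$ or $\nu_e$. The hits are distinct pairs. For a fixed element of $\mathcal R_l$, the probability that $\xi_e$ falls in the assigned interval at every hit is therefore at most $2^{-\gamma(h_1+\dots+h_l)}$.

Take a union bound over all $l$ and all elements of $\mathcal R_l$ that violate
$$\gamma\sum_{j\le l}h_j\le\sum_{j\le l}(n_j+1)+2p.\tag{7}$$
The total probability is at most $\sum_{l\ge1}2^{-l-2p}\le e^{-p}$. Outside this event, (7) holds for every $l$ and every valid $Q$-model that takes the values $\xi_e$.

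*Step 3: summing over the rounds.* Multiply (7) by $\frac34s_l^2$ and sum over $l$. Since $\sum_{l\ge j}\frac34s_l^2=s_j^2$, the bounds (6) give
$$\gamma\Big(W-\frac{24p}{\delta^2}\Big)\le\frac23+384\,p\log_2p+4W+\frac p2\le385\,p\log_2p+4W .$$
If $W\ge48p/\delta^2$, the left-hand side is at least $\gamma W/2$. Also $4W\le\gamma W/4$, because $\gamma\ge16$. In all cases, therefore,
$$\frac Wp\le\max\Big\{\frac{48}{\delta^2},\ \frac{1540\log_2p}{\gamma}\Big\}\le C\Big(\frac{\sqrt{2+y}}{\varepsilon^2}+\frac{\ln p}{\ln(2+y)}\Big).$$
Finally, $\sqrt{2+y}\le C\big(1+y/\ln(2+y)\big)$ and $y/\varepsilon^2=\ln p$. Together with (5) and $D\le p$, this proves the theorem. $\square$

### Proof of Theorem 3

The integral defining $\boldsymbol H$ converges, because $\boldsymbol\Delta(u)=O(u^{-2})$. Since $\ln(1+u/\alpha^2)=\int_0^u(\alpha^2+t)^{-1}\mathrm dt$, equation (1) gives
$$\boldsymbol\sigma f(u;\boldsymbol\alpha,\boldsymbol\nu)=\boldsymbol R\,\big(\boldsymbol\sigma_0f(u;\boldsymbol\alpha_0,\boldsymbol\nu)\big)\,\exp\Big(\boldsymbol H-\int_0^u\boldsymbol\Delta^\circ\Big)\,\exp\Big(\int_0^u(\boldsymbol\Delta^\circ-\boldsymbol\Delta)\Big).$$
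The first two factors are positive semidefinite by assumption. So is the third, because
$$\boldsymbol H-\int_0^u\boldsymbol\Delta^\circ=\int_0^u\big([\boldsymbol\Delta^\circ]_+-\boldsymbol\Delta^\circ\big)+\int_u^\infty[\boldsymbol\Delta^\circ]_+$$
is positive semidefinite. The fourth factor has entries of the form $e^{z_i}e^{z_j}$. Schur's theorem now proves validity.

For (4), note that the $i$-th diagonal entry of $[\boldsymbol Y]_+$ is at most the Euclidean norm of row $i$ of $\boldsymbol Y$. A row of $\boldsymbol\Delta^\circ$ is obtained from the same row of $\boldsymbol\Delta$ by subtracting the average row and projecting onto the vectors with zero sum. Its norm is thus at most twice the largest row norm of $\boldsymbol\Delta$. Moreover,
$$|\Delta_{ij}(u)|\le\Big(\nu_++\frac d2\Big)\frac{|\alpha_{ij}^2-\alpha_{0,ij}^2|}{(a^2+u)^2}.$$
Integrating over $u$ proves (4) for the diagonal entries. The other entries obey the same bound, because $\boldsymbol H$ is positive semidefinite. $\square$

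### Proof of Theorem 4

Suppose that at least $p/2$ indices are covered by disjoint groups of size $k$, and that each group carries a valid model with the prescribed parameters and all correlations at least $c$. Setting the other cross-correlations to zero gives a valid model with $D\ge c^2k/2$. Put $y=\varepsilon^2\ln p$.

*Case $y\le1$.* Here $L(p,\varepsilon)\le C\min(p,\varepsilon^{-2})$. Take $\lfloor p/k\rfloor$ disjoint groups of size $k=\lfloor\min(p,\varepsilon^{-2})\rfloor$. On each group, apply Theorem 3 with $\boldsymbol\alpha_0=(\min J)\mathbf 1$ and $\boldsymbol\sigma_0=\boldsymbol R=\mathbf 1$. By (4), $|H_{ij}|\le C\varepsilon\sqrt k\le C$. The entries of $\boldsymbol\sigma$ therefore lie between two positive constants, as required.

*Case $y>1$.* Here $\varepsilon^{-2}=(\ln p)/y$, so $L(p,\varepsilon)\le C\ln p/\ln(2+y)$. Let $r=\lceil2+y\rceil$. If $r^{C_1}>p/2$, then $L(p,\varepsilon)\le C$ and $\boldsymbol\rho=\mathbf I$ suffices. Otherwise, let $k$ be the largest power of two with $r^{C_1k}\le p/2$. Then
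$$c\,L(p,\varepsilon)\le k\le\ln p .$$

Write $\boldsymbol\alpha=(\min J)\mathbf 1+\varepsilon\boldsymbol x$. By Lemma 3, we can remove full trees of size $k$ one after another until fewer than $p/2$ indices remain. These trees are the groups. On one of them, take $\boldsymbol x_0$ and $\boldsymbol G$ from Lemma 4, and put $\boldsymbol\alpha_0=(\min J)\mathbf 1+\varepsilon\boldsymbol x_0$.

For all $u\ge0$ and $\alpha\ge a$,
$$\Big|\frac{\partial}{\partial\alpha}\ln f(u;\alpha,\nu)\Big|=\Big|\frac{2\nu}{\alpha}-\frac{(2\nu+d)\alpha}{\alpha^2+u}\Big|\le\kappa,\qquad\kappa=\frac{2\nu_++d}{a}.$$
Since $\varepsilon\le1$, Lemma 4 applies to $\psi_u(z)=\kappa^{-1}\ln f(u;\min J+\varepsilon z,\nu)$. With $\boldsymbol\sigma_0=\exp(\kappa\boldsymbol G)$, the matrix
$$\boldsymbol\sigma_0f(u;\boldsymbol\alpha_0,\boldsymbol\nu)=e^{\kappa\psi_u(0)}\exp\Big(\kappa\big(\boldsymbol G+\psi_u(\boldsymbol x_0)-\psi_u(0)\mathbf 1\big)\Big)$$
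is positive semidefinite for every $u\ge0$. Thus $(\boldsymbol\alpha_0,\boldsymbol\nu,\boldsymbol\sigma_0)$ is valid on the group, and the entries of $\boldsymbol\sigma_0$ lie in $[1,e^{12\kappa}]$.

On the group, each row of $\boldsymbol\alpha-\boldsymbol\alpha_0$ has Euclidean norm at most
$$\varepsilon+\varepsilon\sqrt k/r\le1+\sqrt y/r\le2 .$$
Theorem 3 with $\boldsymbol R=\mathbf 1$, together with (4), now gives a valid model $(\boldsymbol\alpha,\boldsymbol\nu,\boldsymbol\sigma)$ on the group in which the entries of $\boldsymbol\sigma$ lie between two positive constants. Its correlations are at least $c$. $\square$
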